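\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Opt}{\mathrm{OPT}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\lead}{\mathrm{lead}}
\newcommand{\Compress}{\textnormal{\texttt{Compress}}}
\newcommand{\Golden}{\textnormal{\texttt{GoldenCenter}}}

\title{Fully Dynamic $k$-Center Clustering with Low Recourse:\\
A Sharp Threshold at $1+\sqrt5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fully dynamic algorithm for metric $k$-center is judged by its approximation
ratio, its recourse and its update time. Taken separately, the best possible
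values are about $2$, $O(1)$ and $\tilde O(k)$. We prove that they cannot be
attained together, and we find the exact ratio at which speed becomes
compatible with stability.

We give an algorithm with ratio $1+\sqrt5+\epsilon\approx3.24$, polylogarithmic
amortized recourse and $\tilde O(k)$ amortized update time. Its guarantee holds
against the optimum with centers anywhere in the ambient space. Conversely,
any ratio below $1+\sqrt5$ against this optimum, with recourse $\rho\le k/88$,
requires update time $\Omega(n/\rho^2)$ on $n$ points. The lower bound is
unconditional, and applies to randomized algorithms facing an oblivious
adversary. If the optimum must also choose its centers among the current
points, the same lower bound holds for every ratio below
$(1+\sqrt{17})/2\approx2.56$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the \emph{$k$-center} problem we are given a set $V$ of points in a metric
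space $(\mathcal X,d)$, and we look for a set $S$ of at most $k$ centers with
small cost $\cl(S,V):=\max_{v\in V}d(v,S)$. Two benchmarks are in common use.
The \emph{ambient} optimum $\Opt^*_k(V)$ is the minimum cost over
$S\subseteq\mathcal X$; this is the definition in \cite{BEJM21}. The
\emph{proper} optimum $\Opt_k(V)$ is the minimum over $S\subseteq V$; this is
the definition in \cite{BCFLP25}. Clearly $\Opt^*_k\le\Opt_k$. The classical
algorithms achieve ratio $2$ against both \cite{Gon85,HS86}, and a smaller
ratio is NP-hard \cite{HN79}.

\paragraph{The dynamic setting:}
The set $V$ changes by insertions and deletions, and a solution must be
available after each of them. Besides the \emph{approximation ratio}, one cares
about the \emph{update time} and about the \emph{recourse}, which is the number
of centers added or removed per update. We write $n$ for an upper bound on
$|V|$ and $\Delta$ for the aspect ratio. The notation $\tilde O(\cdot)$ hides
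factors polylogarithmic in $n$ and $\Delta$.

\paragraph{The state-of-the-art for dynamic $k$-center:}
Bateni et al.\ \cite{BEJM21,BEFHJMW23} maintain a $(2+\epsilon)$-approximation
in $\tilde O(k)$ update time, and show that $\tilde\Omega(k)$ time is necessary.
Their solution may be replaced entirely by a single update.
{\L}\k{a}cki et al.\ \cite{LHGRJ24} and Forster and Skarlatos \cite{FS25}
obtain constant worst-case recourse with ratios $24$ and $50$, in update time
polynomial in $n$. Bhattacharya et al.\ \cite{BCGLP24} combined $\tilde O(k)$
update time with $\tilde O(1)$ recourse, at ratio $O(\log n\log k)$.

Our starting point is the work of Bhattacharya, Costa, Farokhnejad, Lattanzi
and Parotsidis \cite{BCFLP25}. They set the goal of being near-optimal in all
three measures at once, and reached ratio $20$ with $O(1)$ recourse and
$\tilde O(k)$ update time. Grilnberger and Skarlatos \cite{GS26} have since
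obtained a constant ratio with worst-case versions of these bounds, against an
adaptive adversary. Both results lose a large factor compared with
\cite{BEJM21}. To our knowledge, no lower bound showed that any loss is needed.

\begin{center}
\fbox{\parbox{0.88\linewidth}{\centering\textbf{Q: What is the best
approximation ratio of a dynamic $k$-center algorithm that is both fast and
stable? Is it $2+\epsilon$?}}}
\end{center}

\paragraph{Our contribution:}
It is not $2+\epsilon$, for either benchmark. For the ambient benchmark it is
exactly $1+\sqrt5$, twice the golden ratio.

\begin{theorem}\label{thm:upper}
For every $\epsilon\in(0,1]$ there is a fully dynamic algorithm that maintains
a set $S\subseteq V$ of at most $k$ centers with
$\cl(S,V)\le(1+\sqrt5+\epsilon)\cdot\Opt^*_k(V)$ at all times. Against an
oblivious adversary, its expected amortized recourse is
$O(\epsilon^{-1}\log^3n\log\Delta)$ and its expected amortized update time is
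$O(\epsilon^{-1}(k+\log n)\log^4n\log\Delta)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\rho\ge1$, $k\ge88\rho$ and $n\ge2k$. Consider a randomized fully dynamic
algorithm that, against an oblivious adversary, maintains a set $S$ of at most
$k$ centers with expected amortized recourse at most $\rho$. Suppose that it has
one of the following guarantees, at each fixed time with probability at least
$2/3$.
\begin{enumerate}
\item[(a)] $\cl(S,V)\le\alpha\cdot\Opt^*_k(V)$ for some $\alpha<1+\sqrt5$.
Here $S$ may even contain deleted points.
\item[(b)] $\cl(S,V)\le\alpha\cdot\Opt_k(V)$ for some
$\alpha<(1+\sqrt{17})/2$, where $S\subseteq V$.
\end{enumerate}
Then its expected amortized update time is $\Omega(n/\rho^2)$, already on
metrics of constant aspect ratio.
\end{theorem}

The proof of Theorem~\ref{thm:lower} counts only distance queries.
Appendix~\ref{app:slow} adds two elementary facts: ratio $2+\epsilon$ is
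compatible with $\tilde O(1)$ recourse if $\tilde O(n)$ update time is allowed,
and a ratio below $2$ is not compatible with it at all. Together with the
$\tilde\Omega(k)$ bound of \cite{BEJM21}, this settles every constant ratio
other than the two boundary values.

\begin{corollary}\label{cor:main}
Let $k=\lceil n^c\rceil$ for a constant $0<c<1$, let $\Delta\le n^{O(1)}$, and
let $\alpha$ be a constant. The optimal update time for maintaining an
$\alpha$-approximation to the ambient optimum with $\tilde O(1)$ amortized
recourse is
\[
\tilde\Theta(n)\ \text{ if }\ 2<\alpha<1+\sqrt5,
\qquad\qquad
\tilde\Theta(k)\ \text{ if }\ \alpha>1+\sqrt5 .
\]
For $\alpha<2$ no such algorithm exists.
\end{corollary}

\begin{remark}
For the proper benchmark, our theorems place the threshold between $2.56$ and
$3.24$ but do not determine it. Also, the recourse in Theorem~\ref{thm:upper}
is polylogarithmic, while that of \cite{BCFLP25,GS26} is constant.
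Appendix~\ref{app:table} compares the known algorithms.
\end{remark}

\paragraph{Related work:}
Clustering with few center changes was introduced by Lattanzi and
Vassilvitskii \cite{LV17}. The first fully dynamic $(2+\epsilon)$-approximation
for $k$-center with update time $\tilde O(k^2)$ is due to Chan, Guerqin and
Sozio \cite{CGS18}. Bateni et al.\ \cite{BEFHJMW23} prove strong query lower
bounds for an adversary that chooses the metric adaptively; these do not
involve recourse, and they fail for oblivious adversaries. Buchbinder, Levin
and Yang \cite{BLY25} compare the recourse with that of an offline algorithm.
Kozma \cite{Koz26} shows that a static family of solutions nested over all $k$
cannot beat ratio $2$.

\subsection{Technical Overview}

Let $\varphi=(1+\sqrt5)/2$, so that $\varphi^2=\varphi+1$. This identity is
what makes the two theorems meet.

\paragraph{The lower bound:}
Take a grid of short-lived points whose rows have radius $1$ and whose columns
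have radius $R$. Each row also contains a huge block of permanent points, and
all the blocks together fit in one ball of radius $R$. With $O(1)$ updates the
adversary can withdraw two centers from the budget, so that the columns can
still be afforded but the rows cannot. A solution must then use a grid point
from every column, or have ratio $(2R+2)/R$. When the budget is restored, a
stable algorithm is still using grid points. A single permanent point that is
far from the grid now gives it ratio $2R$, and finding such a point takes
$\Omega(n)$ queries for each new grid. The two ratios agree at $R=\varphi$.

\paragraph{The algorithm:}
As in \cite{HS86,BEJM21}, we keep a maximal independent set (MIS) in each of a
sequence of threshold graphs. The source of high recourse, identified in
\cite{BCFLP25}, is that the output may alternate between two unrelated sets $X$
and $Z$ at consecutive thresholds. The remedy of \cite{BCFLP25} is to nest the
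sets, which costs a constant factor in the ratio. We keep the sets unnested, but
build all of them from the same random order, and prove a dichotomy.

Suppose that $X$, at threshold $\varphi\mu$, has $e$ points too many. The first
possibility is that $O(e)$ changes turn $X$ into a feasible solution of cost
about $\varphi\mu+\mu=\varphi\cdot\varphi\mu$. This is good enough, because
$X$ itself shows that $\Opt^*_k>\varphi\mu/2$. The second possibility is that
$V$ cannot be split into fewer than $k+\Omega(|X\oplus Z|)$ sets of diameter
$\mu$. In that case $\Opt^*_k>\mu/2$ for the next $\Omega(|X\oplus Z|)$
updates. We can move up to $Z$, and we need not return until the move has been
paid for. In both cases the ratio is about $2\varphi$.

Freeing some centers and then acting lazily is an idea from consistent
$k$-median \cite{FLNS21,BCF25}. Lower bounds that survive many updates appear
in \cite{BCGLP24,BCFLP25}. The new ingredient is the dichotomy
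(Lemma~\ref{lem:key}), together with a way to carry it out without looking at
all $n$ points.

\subsection{Preliminaries and Notations}

The set $V$ starts empty, and $T$ denotes the number of updates. An algorithm
learns of a point when it is inserted, and can query the distance between any
two points it has seen in unit time. As usual, it knows bounds
$0<d_{\min}<d_{\max}$ on the distances between distinct points, and
$\Delta=d_{\max}/d_{\min}\ge2$. We write $\oplus$ for symmetric difference and
$[m]$ for $\{1,\dots,m\}$. A set $U\subseteq V$ is a \emph{$\lambda$-cover} if
$\cl(U,V)\le\lambda$.

The \emph{$\lambda$-threshold graph} on $V$ joins two points if their distance
is at most $\lambda$. Every MIS of this graph is a $\lambda$-cover. Let
$\theta_\lambda$ be the least number of parts in a partition of $V$ into sets
of diameter at most $\lambda$. The following facts are immediate.

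\begin{lemma}\label{lem:theta}
An update changes $\theta_\lambda$ by at most one. A subset of $V$ with
pairwise distances greater than $\lambda$ has at most $\theta_\lambda$ points.
If $\theta_\lambda>k$, then $\Opt^*_k(V)>\lambda/2$.
\end{lemma}

\section{Our Dynamic Algorithm (Theorem~\ref{thm:upper})}

We prove the ratio $2\varphi(1+\epsilon)$. The theorem follows by rescaling
$\epsilon$.

\subsection{Random Greedy MIS}

Give each vertex of a graph an independent uniform \emph{rank} in $[0,1]$ when
it is inserted; a reinserted vertex counts as new. The \emph{greedy MIS} $I$ is
obtained by scanning the vertices by increasing rank and taking each one that
has no neighbor taken before. The \emph{leader} $\lead_I(v)$, also called the
eliminator, is the vertex of $I$ of least rank among $v$ and its neighbors. It
equals $v$ if $v\in I$, and has smaller rank than $v$ otherwise. We use the
following results as black boxes.

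\begin{lemma}\label{lem:mis}
Consider a graph on at most $n$ vertices, undergoing vertex insertions and
deletions that do not depend on the ranks.
\begin{enumerate}
\item[(a)] An update changes $O(1)$ vertices of $I$ in expectation
\cite{CHK16}.
\item[(b)] An update changes the leaders of $O(\log n)$ vertices in expectation
(\cite{BDHSS19}; see \cite[Section~1.3.1]{BEJM21} for this formulation).
\item[(c)] For fixed $r\in(0,1]$, with probability at least $1-n^{-3}$, the
vertices whose leader has rank above $r$ induce a graph of maximum degree
$O(r^{-1}\log n)$ \cite{BFS12,BDHSS19}.
\item[(d)] For any $K$, the $\min\{K+1,|I|\}$ vertices of $I$ of least rank can
be maintained in expected amortized time $O(K\log n+\log^2n)$, given
constant-time adjacency queries \cite[Theorem~4]{BEJM21}.
\end{enumerate}
\end{lemma}

\subsection{The Levels}\label{sec:levels}

Let $\mu_j:=(1+\epsilon)^jd_{\min}/2$, and let $J=O(\epsilon^{-1}\log\Delta)$
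be the first index with $\varphi\mu_J\ge d_{\max}$. For $0\le j\le J$, let
$X_j$ and $Y_j$ be the greedy MISs at thresholds $\varphi\mu_j$ and $\mu_j$.
\emph{All these sets use the same ranks.} Note that $X_0=V$ and $|X_J|\le1$. We
maintain each of them by Lemma~\ref{lem:mis}(d) with $K=2k$.

When a level $j<J$ is fixed, we abbreviate
\[
\mu:=\mu_j,\qquad b:=(1+\epsilon)\varphi\mu,\qquad
X:=X_j,\qquad Y:=Y_j,\qquad Z:=X_{j+1}.
\]
By \emph{a leader} of a point we mean its leader in one of $X$, $Y$ and $Z$.
Each of these lies within distance $b$ of the point. For $y\in Y$ define
\[
q(y):=\begin{cases}\lead_Z(y)&\text{if }y\notin Z,\\
\lead_X(y)&\text{if }y\in Z,\end{cases}
\qquad\text{and let}\qquad M:=Y\setminus(X\cap Z).
\]
If $y\in M$ then $q(y)$ has smaller rank than $y$, and otherwise $q(y)=y$.

The level is \emph{crowded} if one of $X,Y,Z$ has more than $2k$ points.
Whenever it is not crowded, we know all three sets in full, and we bring the
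following objects up to date.

\paragraph{Owners.}
Each $v\in V$ has an \emph{owner} $o(v)\in Y$ with $d(v,o(v))\le\mu$, stored in
a \emph{record} $(v,o(v),q(o(v)))$. To \emph{refresh} $v$ means to set
$o(v):=\lead_Y(v)$ and replace its record. We refresh $v$ only if it has no
record yet, or its owner is no longer in $Y$, or the stored value of $q(o(v))$
is no longer correct. Records of deleted points are removed.

\paragraph{Strays.}
A point $v$ is a \emph{stray} if $d(v,q(o(v)))>\mu$. The owner of a stray
belongs to $M$. Form a graph on the records of the strays, joining two of them
if they have the same owner or their points are within distance $\mu$. Let $N$
be the greedy MIS of this graph under fresh, independent ranks. Its members
have distinct owners, so $|N|\le|Y|\le2k$, and Lemma~\ref{lem:mis}(d) maintains
it in full. We also regard $N$ as a set of points.

\paragraph{Two covers.}
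Define
\[
U_1:=Y,\qquad U_2:=N\,\cup\,o(N)\,\cup\,q\bigl(Y\setminus o(N)\bigr).
\]

\begin{lemma}\label{lem:covers}
Both $U_1$ and $U_2$ are $\mu$-covers, and $|U_2|\le|Y|+|N|$.
\end{lemma}
\begin{proof}
Only the covering property of $U_2$ needs an argument. Let $v\in V$. If
$o(v)\in o(N)$, then $o(v)$ covers $v$. Otherwise $q(o(v))\in U_2$, and it
covers $v$ unless $v$ is a stray. A stray whose owner is not in $o(N)$ is within
distance $\mu$ of $N$, by the maximality of $N$.
\end{proof}

\subsection{The Procedure \texorpdfstring{$\Compress$}{Compress}}

The procedure is called at a level that is not crowded and has \emph{excess}
$e:=|X|-k\ge1$. Thus $e\le k$. It tries to reduce $X$ to $k-e$ centers while
staying within distance $b$ of every point of one of the two covers.

A \emph{pass} takes a cover $U$ and a list of \emph{candidates} $(u,w)$, where
$u\in U$, $w\in V$ and $d(u,w)\le b$. It keeps a set $S$ and assigns to each
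$u\in U$ a \emph{server} in $S$; we call $u$ a \emph{client} of that server.
Initially $S=X$ and the server of $u$ is $\lead_X(u)$. A point of $U$ is
\emph{lonely} if it is the only client of its server.

The pass first removes the points of $S$ that have no clients, one at a time.
It then goes through the candidates. It skips $(u,w)$ if $u$ is not lonely, and
otherwise does the following.
\begin{itemize}
\item \emph{Join.} If $w$ has a client other than $u$, then $u$ is reassigned to
$w$, and the old server of $u$ is removed from $S$.
\item \emph{Merge.} Otherwise, if some lonely $u'\ne u$ has $d(u',w)\le b$, then
the servers of $u$ and $u'$ are replaced in $S$ by $w$, which now serves both.
\end{itemize}
Each removal, join or merge lowers $|S|$ by exactly one and changes at most
three points of $S$. The pass \emph{succeeds}, and stops, as soon as $|S|=k-e$.
It \emph{fails} if this never happens.

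$\Compress$ makes the following two passes, each starting from $X$. It returns
the result of the first one that succeeds, and fails if both fail.
\begin{enumerate}
\item The cover is $U_1$. The candidates are $(y,q(y))$ for $y\in M$, and
$(o(v),v)$ for $v\in N$.
\item The cover is $U_2$. The candidates are $(q(y),\lead_Y(q(y)))$ for
$y\in M\setminus o(N)$.
\end{enumerate}

Only lonely points are ever reassigned. Hence a point that is not lonely stays
so for the rest of the pass.

\begin{lemma}\label{lem:success}
After a successful pass, $|S\oplus X|\le6e$ and every client is within distance
$b$ of its server. Every server is a leader of all but at most two of its
clients.
\end{lemma}
\begin{proof}
The pass makes $2e$ steps, and all assignments respect the distance bound. A
server $w$ is a leader of its client, unless the client is $o(w)$ with
$w\in N$, or it played the role of $u'$ in a merge at $w$. There is at most one
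merge at $w$, because $w$ keeps two clients afterwards.
\end{proof}

The next lemma is the core of the algorithm. It says that a failure certifies a
lower bound that is as durable as $X$ and $Z$ are different.

\begin{lemma}\label{lem:key}
If $\Compress$ fails, then $e+|M|+|X\oplus Z|\le650\,(\theta_\mu-k)$.
\end{lemma}
\begin{proof}
Write $\theta=\theta_\mu$ and $\delta=\theta-k$. Fix a partition of $V$ into
$\theta$ \emph{cells} of diameter at most $\mu$; it is used only in this proof.
Each of $X$, $Y$, $Z$ and $N$ has at most one point in each cell. In particular
$e\le\delta$. A failed pass ends with $s>k-e$ servers, and so
\begin{equation}\label{eq:s}
\theta-s\le2\delta .
\end{equation}
Call $u\in U$ \emph{movable} if the pass has a candidate $(u,w)$ with $w$
outside the cell of $u$.

\begin{claim}\label{claim:pass}
Suppose that a pass on $U$ fails with $s$ servers, and that $z$ cells contain no
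point of $U$. Then at most $8(|U|-s)+3z$ points are movable.
\end{claim}
\begin{proof}
At the end every server has a client, so at most $2(|U|-s)$ points are not
lonely. Hence at most $z+2(|U|-s)$ cells contain no lonely point.

Let $u$ be movable and lonely at the end, and let $(u,w)$ be a candidate with
$w$ in another cell. The point $u$ was lonely when this candidate was
processed, and no join or merge took place then. So no other lonely point was
within distance $b$ of $w$, and the same is true at the end. This has two
consequences. Different such points $u$ give different points $w$. And since
$\mu\le b$, the cell of $w$ contains no lonely point at the end.

In the first pass $w\in X\cup Z\cup N$, and in the second $w\in Y$, so a cell
contains at most three possible points $w$. The number of movable points is
therefore at most $2(|U|-s)+3\bigl(z+2(|U|-s)\bigr)$.
\end{proof}

Let $M_{\mathrm{in}}$ be the set of $y\in M$ such that $q(y)$ lies in the cell
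of $y$, and let $M_{\mathrm{out}}=M\setminus M_{\mathrm{in}}$.

\emph{The first pass.} Every point of $M_{\mathrm{out}}$ is movable. Consider
$v\in N$ with $o(v)\in M_{\mathrm{in}}$. The cell of $o(v)$ contains $q(o(v))$,
which is at distance more than $\mu$ from the stray $v$. So $v$ lies in another
cell, and $o(v)$ is movable. As $o(N)\subseteq M$, all of
$M_{\mathrm{out}}\cup o(N)$ is movable. In this pass $z=\theta-|Y|$ and
$s\le|Y|\le\theta$. Claim~\ref{claim:pass} and \eqref{eq:s} give
\begin{equation}\label{eq:first}
|M_{\mathrm{out}}\cup o(N)|\le8(\theta-s)\le16\delta,
\qquad \theta-|Y|\le2\delta .
\end{equation}
In particular $|N|=|o(N)|\le16\delta$.

\emph{The second pass.} By Lemma~\ref{lem:covers} and \eqref{eq:s},
$|U_2|-s\le\theta+|N|-s\le18\delta$. For each
$y\in Y\setminus M_{\mathrm{out}}$, the set $U_2$ contains $y$ or $q(y)$, and
both lie in the cell of $y$. Thus
$z\le\theta-|Y|+|M_{\mathrm{out}}|\le18\delta$.

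Let $y\in M_{\mathrm{in}}\setminus o(N)$. The rank of $\lead_Y(q(y))$ is at
most that of $q(y)$, which is less than that of $y$. (This is where the common
ranks are needed.) So $\lead_Y(q(y))$ is a point of $Y$ other than $y$, and it
lies outside the cell that contains $y$ and $q(y)$. Hence $q(y)$ is movable.
These points $q(y)$ lie in distinct cells, so Claim~\ref{claim:pass} gives
$|M_{\mathrm{in}}\setminus o(N)|\le11\cdot18\delta=198\delta$.

Together with \eqref{eq:first}, this shows $|M|\le214\delta$. Finally,
$X\cap Z\supseteq Y\setminus M$ and $|X|,|Z|\le\theta$. Therefore
$|X\oplus Z|\le2(\theta-|Y|+|M|)\le432\delta$, and the sum in the lemma is at
most $647\delta$.
\end{proof}

\subsection{Our Algorithm: \texorpdfstring{$\Golden$}{GoldenCenter}}

The algorithm has a \emph{current level} $j$, initially $0$, and a
\emph{deadline} $\tau_i$ for each $i<j$. It may also hold a \emph{compressed
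solution} for level $j$. This consists of the set $S$ and the assignment
returned by $\Compress$, together with the choice of the cover
$U\in\{U_1,U_2\}$.

The cover changes as updates arrive. To \emph{repair} the compressed solution
after an update, we remove the deleted point (if any) from $S$ and forget the
clients that have left $U$. Every $u\in U$ that has just entered $U$, or whose
server was deleted, is added to $S$ and becomes its own server.

On the $t$-th update, the algorithm first updates the objects of
Section~\ref{sec:levels} at all levels. It then runs the following steps.
\begin{enumerate}
\item While $j>0$ and $t\ge\tau_{j-1}$, \emph{descend}: drop the compressed
solution, if there is one, and decrease $j$ by one.
\item If a compressed solution is held, drop it if $|X_j|\le k$ or level $j$ is
crowded. Otherwise repair it, and drop it if now $|S|>k$.
\item While $|X_j|>k$ and no compressed solution is held:
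\begin{enumerate}
\item If level $j$ is not crowded, call $\Compress$. If it succeeds, hold the
result and leave the loop.
\item \emph{Ascend} with \emph{weight} $W$, where $W:=k$ if level $j$ is crowded
and $W:=e+|M|+|X\oplus Z|$ if it is not. That is, set $\tau_j:=t+W/650$ and
increase $j$ by one.
\end{enumerate}
\item Output $S$ if a compressed solution is held, and $X_j$ otherwise.
\end{enumerate}
Step~3 stops at level $J$ at the latest. The output is always a subset of $V$
with at most $k$ points.

\subsection{Analysis of Our Algorithm}

\paragraph{Approximation ratio:}
The following lemma holds for every outcome of the random choices.

\begin{lemma}
The output has cost at most $2\varphi(1+\epsilon)\cdot\Opt^*_k(V)$.
\end{lemma}
\begin{proof}
Suppose that the output is a compressed solution. It is within distance $b$ of
every point of a $\mu$-cover, so its cost is at most
$b+\mu\le(1+\epsilon)(\varphi+1)\mu=(1+\epsilon)\varphi^2\mu$. Also $|X_j|>k$,
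so $\Opt^*_k>\varphi\mu/2$ by Lemma~\ref{lem:theta}.

Suppose that the output is $X_j$. If $j=0$, its cost is zero. Otherwise let
$t_0$ and $W\ge1$ be the time and weight of the last ascent from level $j-1$.
At time $t_0$ we had $\theta_{\mu_{j-1}}-k\ge W/650$. This is
Lemma~\ref{lem:key} if the level was not crowded, and follows from
$\theta_{\mu_{j-1}}>2k$ if it was. The current time $t$ satisfies
$t<\tau_{j-1}=t_0+W/650$. By Lemma~\ref{lem:theta} we still have
$\theta_{\mu_{j-1}}>k$, so $\Opt^*_k>\mu_{j-1}/2$. The cost of $X_j$ is at most
$\varphi\mu_j=(1+\epsilon)\varphi\mu_{j-1}$.
\end{proof}

\paragraph{Recourse:}
Fix a level. Whether or not it is crowded, define the \emph{signature} of
$v\in V$ as
\[
\bigl(\lead_X(v),\ \lead_Y(v),\ \lead_Z(v),\ q(\lead_Y(v))\bigr).
\]
The \emph{activity} of an update at this level is one, plus the number of
points whose signature changes, plus the number of records that enter or leave
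$N$. Up to a constant factor, the activity over a time interval bounds the
number of changes in $X$, $Y$, $Z$ and $q$, and hence in $U_1$ and $U_2$.

\begin{lemma}\label{lem:activity}
At each level, the total activity and the total number of refreshes are
$O(T\log^3n)$ in expectation.
\end{lemma}
\begin{proof}
Fix an update. By Lemma~\ref{lem:mis}(b), $O(\log n)$ points change a leader in
expectation. If the signature of any other point changes, then its $Y$-leader
$y$ stays the same while $\lead_X(y)$ or $\lead_Z(y)$ changes.

Let $D_r$ be the number of points of rank at most $r$ whose $X$-leader or
$Z$-leader changes. The leaders of the points of rank at most $r$ are
determined by the greedy process on those points alone. Conditioned on that set
of points, their order is uniformly random. Moreover $D_r=0$ unless the updated
point is among them, which has probability $r$. So Lemma~\ref{lem:mis}(b) gives
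$\mathbb E[D_r]=O(r\log n)$.

Let $r$ range over $1,\frac12,\dots,2^{-\lceil\log_2n\rceil}$. By
Lemma~\ref{lem:mis}(c), with probability $1-O(n^{-2})$, every $y\in Y$ with rank
in $(r/2,r]$ is the $Y$-leader of $O(r^{-1}\log n)$ points, for all these $r$.
For the last $r$ the same bound holds trivially for all ranks in $[0,r]$. The
expected number of changed signatures is therefore
\[
O(\log n)+\sum_rO(r^{-1}\log n)\cdot\mathbb E[D_r]=O(\log^3n).
\]

A refresh stores the last two entries of the current signature, and the next
refresh of the same point occurs only after they have changed. This bounds the
number of refreshes, and hence the number of vertex updates to the graph of
strays. Those updates are determined by the input and the common ranks, so they
are independent of the ranks used for $N$. By Lemma~\ref{lem:mis}(a), each of
them changes $O(1)$ records of $N$ in expectation.
\end{proof}

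Let $A\ge JT$ be the total activity over all levels and updates. Then
$\mathbb E[A]=O(JT\log^3n)$. The remaining bounds are deterministic in terms of
$A$.

\begin{lemma}\label{lem:charging}
The following quantities are $O(A)$: (i) the total weight of all ascents;
(ii) the number of changes made by repairs; (iii) the sum of the excesses $e$
over all calls to $\Compress$.
\end{lemma}
\begin{proof}
(i) After an ascent of weight $W$ from level $j$, the algorithm does not return
to level $j$ for at least $W/650$ updates. The last ascent from level $j$ has
weight $O(k)$, and there are no ascents unless $T>k$. So each level contributes
$O(T)$.

(ii) We show that the repairs of one compressed solution make $O(A')$ changes,
where $A'$ is the activity at its level during its lifetime. This suffices,
since the lifetimes are disjoint. The bound is clear for deleted points and for
points entering $U$. Suppose that a server $w$ is deleted. By
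Lemma~\ref{lem:success}, all its clients, except $w$ itself and at most two
others, had $w$ as a leader when the solution was created. The signature of
such a client has changed since then. Each client is counted in this way at most
once, because afterwards it serves itself.

(iii) A failed call is followed by an ascent of weight at least $e$. For a
successful call, consider why its solution is eventually dropped.
\begin{itemize}
\item If $|X_j|\le k$ or $|S|>k$, then $X_j$ has lost $e$ points or the repairs
have added $e$ points. So $e=O(A')$.
\item If level $j$ is crowded and $|X_j|>k$, then an ascent of weight $k\ge e$
follows at once.
\item If the algorithm descends from $j$ to $j-1$, consider the preceding ascent
from $j-1$, of weight $W$. If level $j-1$ was crowded then, we have
$e\le k=W$. Otherwise, at that time,
$|X_j|-k\le(|X_{j-1}|-k)+|X_{j-1}\oplus X_j|\le W$. So $e$ is at most $W$ plus
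the number of changes in $X_j$ between the ascent and the descent.
\item If it is never dropped, then $e\le k\le T$. This applies to at most one
call.
\end{itemize}
Each ascent and each unit of activity is charged $O(1)$ times.
\end{proof}

\begin{lemma}
The total recourse is $O(A)$.
\end{lemma}
\begin{proof}
Let $\bar X_j$ consist of the $\min\{2k+1,|X_j|\}$ points of $X_j$ of least
rank. One change in $X_j$ causes at most two in $\bar X_j$. Define the
\emph{position} of the algorithm to be $S$ while it holds a compressed
solution, and $\bar X_j$ otherwise. After each update the position equals the
output, so it is enough to bound its total movement.

Following the changes in $\bar X_j$ and making repairs costs $O(A)$. An ascent
of weight $W$ from level $j$ costs $|\bar X_j\oplus\bar X_{j+1}|=O(W)$. The
matching descent costs at most the same amount plus the changes in $\bar X_j$
and $\bar X_{j+1}$ in between, and for fixed $j$ these intervals are disjoint.
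Creating a compressed solution costs at most $6e$. Dropping it costs at most
$6e$ plus the changes in $S$ and $\bar X_j$ during its lifetime. By
Lemma~\ref{lem:charging}, the sum of all these terms is $O(A)$.
\end{proof}

The expected amortized recourse is thus
$O(J\log^3n)=O(\epsilon^{-1}\log^3n\log\Delta)$.

\paragraph{Update time:}
Let $\gamma:=k\log n+\log^2n$. Maintaining the sets $X_j$ and $Y_j$ takes
expected time $O(JT\gamma)$. We store the records in one list per owner, so
those that need refreshing are found by checking $O(k)$ lists. A refresh scans
$Y$ and causes at most two updates to the graph of strays. By
Lemmas~\ref{lem:mis}(d) and~\ref{lem:activity}, the records and the sets $N$
take expected time $O(JT\gamma\log^3n)$ in total.

To run $\Compress$ quickly, each level keeps some data about the at most $8k$
points of $P:=X\cup Y\cup Z\cup N$. This set contains both covers and all
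points that occur in candidates. For each $p\in P$ we keep:
\begin{itemize}
\item its neighbors in each of $X$, $Y$ and $Z$, in search trees ordered by
rank, which gives its three leaders;
\item for $i=1,2$, a counter of the points of $U_i$ within distance $b$ of $p$
that are lonely under the initial assignment $u\mapsto\lead_X(u)$.
\end{itemize}
These data are updated whenever the level is not crowded. A change in $X$, $Y$,
$Z$ or $N$ costs $O(k\log n)$ time for the trees. We then recompute the covers
and their lonely points in $O(k\log n)$ time. We spend $O(k)$ time on the
counters for each new point of $P$ and for each point that starts or stops
being lonely. A unit of activity causes $O(1)$ such events, so the total time
is $O(Ak\log n)$.

A pass works on a copy of the counters. For a candidate $(u,w)$ with $u$
lonely, a partner $u'$ exists exactly when the counter of $w$ is at least two.
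So each of the $O(k)$ candidates is tested in constant time. Each of the at most
$2e$ joins and merges takes $O(k)$ time, to find $u'$ and adjust the counters.
A call therefore takes $O(ek\log n)$ time, and by Lemma~\ref{lem:charging} all
calls take $O(Ak\log n)$ time.

The expected amortized update time is $O(J\gamma\log^3n)$. This completes the
proof of Theorem~\ref{thm:upper}.

\section{The Lower Bound (Theorem~\ref{thm:lower})}

We prove both parts with one construction. Set
\[
\text{(a)}\quad R:=\varphi,\ \text{ so that }\ 2R^2=2R+2;
\qquad
\text{(b)}\quad R:=\tfrac{1+\sqrt{17}}4,\ \text{ so that }\ 2R^2=R+2 .
\]
In both cases the hypothesis is $\alpha<2R$. Let $m:=\lceil84\rho\rceil$, so
that $k\ge m+3$, and let $g:=m(m+2)+2m+2=\Theta(\rho^2)$. We may assume
$n\ge8g$, since otherwise the claimed bound is a constant.

\subsection{The Hard Instance}

\paragraph{The metric:}
Let $(\mathcal X,d)$ be the shortest-path metric of the following graph.
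\begin{itemize}
\item There are $m+2$ \emph{blocks} $B_1,\dots,B_{m+2}$, each with
$\lfloor n/(4(m+2))\rfloor\ge2$ points. Their union $B$ satisfies
$n/8\le|B|\le n/4$. Every point of $B$ is joined to a \emph{hub} $h$ by an edge
of length $R$.
\item There are $k-m-1$ \emph{remote} points, each joined to $h$ by an edge of
length $20$.
\item There are $n$ disjoint copies $G_1,\dots,G_n$ of a \emph{gadget} with $g$
points $w_i$, $c_j$ and $x_{ij}$, where $i\in[m+2]$ and $j\in[m]$. Edges of
length $1$ join $w_i$ to every point of $B_i$ and to every $x_{ij}$. Edges of
length $R$ join $c_j$ to every $x_{ij}$. In case (b) only, an edge of length $1$
joins $c_j$ to $w_j$ for each $j\in[m]$.
\end{itemize}
The aspect ratio is constant. Let \emph{row $i$} be the connected component
containing $B_i$ in the subgraph of edges of length $1$. The $m+2$ rows are
disjoint.

\paragraph{The updates:}
In case (a), the hub and the points $w_i$ and $c_j$ are never inserted, and we
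omit all updates below that concern them. The \emph{narrow} configuration of
$G_p$ consists of $B$, $G_p$ and all but two of the remote points. The
\emph{wide} configuration is obtained from it by inserting $h$ and the last two
remote points, and deleting $w_{m+1}$ and $w_{m+2}$. A \emph{round} goes from
the narrow configuration to the wide one and back, using at most $10$ updates.

We first insert $B$ and all but two of the remote points. Then, for
$p=1,\dots,n$, we insert $G_p$, perform $g$ rounds, and delete $G_p$. This is a
fixed sequence of at most $n+12gn\le13gn$ updates, and at most $|B|+g+k\le n$
points are present at any time.

\paragraph{The perturbed metrics:}
For $p\in[n]$ and $v\in B_i$, let $d_{p,v}$ be the shortest-path metric after
removing the edge between $v$ and the point $w_i$ of $G_p$. We use the same
update sequence for all these metrics.

\subsection{Analysis of the Instance}

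In case (a), every neighbor of an inserted point is a point that is never
inserted, and vice versa. So a shortest path between two inserted points that
are not remote splits into two-edge \emph{hops}. A hop has length $2$ if it goes
through some $w_i$, and length $2R$ if it goes through $h$ or some $c_j$.

\begin{lemma}\label{lem:wide}
Under $d$, an $\alpha$-approximate solution for the wide configuration of $G_p$
has at most one center that is neither remote nor in $G_p$.
\end{lemma}
\begin{proof}
The remote points, the hub and $c_1,\dots,c_m$ form a solution of size $k$ and
cost $R$, and in case (b) they are all present. So an $\alpha$-approximate
solution $S$ has cost less than $2R^2$. It contains all the remote points, and
hence at most $m+1$ other centers. Some row $i$ therefore contains no center.

Fix $j\in[m]$, and take a shortest path from the point $x_{ij}$ of $G_p$ to $S$.
It leaves row $i$, so it uses an edge of length $R$. In case (a) its length is
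less than $2R+2$, so it is a single hop through $c_j$. In case (b) its length is
less than $R+2$, so it has at most two edges. All edges at $w_i$ have length
$1$, so the first edge goes to $c_j$.

In both cases $S$ contains $c_j$ or a neighbor of $c_j$. These $m$ closed
neighborhoods are disjoint subsets of $G_p$, which leaves at most one center.
\end{proof}

\begin{lemma}\label{lem:narrow}
Let $v\in B_i$. Under $d_{p,v}$, an $\alpha$-approximate solution for the narrow
configuration of $G_p$ has a center in row $i$ that is not in $G_p$.
\end{lemma}
\begin{proof}
The $k-m-3$ present remote points, $v$ and $w_1,\dots,w_{m+2}$ form a solution
of size $k$ and cost $1$, and in case (b) they are all present. So an
$\alpha$-approximate solution has a center $s$ with $d_{p,v}(v,s)<2R$.

In case (a), $2R<4$. So either $s=v$, or $s$ is reached by a single hop through
the point $w_i$ of a gadget other than $G_p$. Such a point lies in row $i$ and
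outside $G_p$.

In case (b), $2R<3$, so the path from $v$ to $s$ has at most two edges. Also $s$
is present, so $s\in B\cup G_p$. A path from $v$ to $G_p$ must visit another
point of $B$, and thus has at least three edges. A two-edge path from $v$ to
another block goes through $h$ and has length $2R$. Hence $s\in B_i$.
\end{proof}

\begin{lemma}\label{lem:same}
The metrics $d$ and $d_{p,v}$ agree on all pairs, except those consisting of $v$
and a point of $G_p$.
\end{lemma}
\begin{proof}
Take any other pair and a shortest path between its points in the original
graph. If neither endpoint is in $G_p$, replace every vertex of $G_p$ on the
path by its copy in one other gadget. Otherwise neither endpoint is $v$, and we
replace $v$, if it occurs, by another point of its block. Either way we obtain a
walk of the same length that avoids the removed edge.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

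Suppose that the algorithm makes $Q$ distance queries per update, amortized and
in expectation. Run it on the metric $d$. Independently and uniformly choose an
index $p\in[n]$, one of the $g$ rounds of $G_p$, and a point $v\in B$. Let $S$
be the output in the wide configuration of this round, and $S'$ the output at
the end of the round. Consider three events.
\begin{itemize}
\item $E_1$: the solution $S$ is not $\alpha$-approximate. By assumption,
$\Pr[E_1]\le1/3$.
\item $E_2$: at some time the algorithm queries the distance between $v$ and a
point of $G_p$. It makes at most $13gnQ$ queries in expectation, and each
concerns at most one of the $n|B|$ pairs $(p,v)$. So $\Pr[E_2]\le13gQ/|B|$.
\item $E_3$: the event $E_1$ does not occur, and $S'$ has a center in the row of
$v$ outside $G_p$. If $E_1$ does not occur, then by Lemma~\ref{lem:wide} at most
$1+|S\oplus S'|$ rows contain such a center. There are $gn$ rounds, so
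$\mathbb E|S\oplus S'|\le13\rho$. The row of $v$ is uniform and independent of
the run. Hence $\Pr[E_3]\le(1+13\rho)/(m+2)\le1/6$.
\end{itemize}
Suppose that none of these events occurs, and run the algorithm on $d_{p,v}$
with the same random bits. By Lemma~\ref{lem:same} it receives the same answers,
so it outputs $S'$ at the end of the chosen round. By Lemma~\ref{lem:narrow},
this output is not $\alpha$-approximate. For each fixed $p$, $v$ and round, such
an error has probability at most $1/3$. Therefore
\[
1-\frac13-\frac{13gQ}{|B|}-\frac16\ \le\ \frac13 ,
\]
which gives $Q\ge|B|/(78g)=\Omega(n/\rho^2)$. \qed

\section*{Conclusions and Future Work}

Fast dynamic $k$-center algorithms must pay for low recourse in their
approximation ratio, and against the ambient optimum the best ratio they can
approach is $1+\sqrt5$. The main remaining question is where in
$[(1+\sqrt{17})/2,\,1+\sqrt5]$ the threshold for the proper optimum lies. We
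also leave open whether Theorem~\ref{thm:upper} holds with constant recourse, or
with worst-case bounds.

\appendix

\section{State-of-the-Art for Dynamic \texorpdfstring{$k$}{k}-Center}
\label{app:table}

Bounds marked $\dagger$ are worst-case, and $\epsilon$ is a constant.

\begin{center}
\begin{tabular}{lllll}
\toprule
Reference & Ratio & Update time & Recourse & Adversary\\
\midrule
\cite{BEJM21,BEFHJMW23} & $2+\epsilon$ & $\tilde O(k)$ & $O(k)$ & oblivious\\
\cite{LHGRJ24} & $24$ & $\mathrm{poly}(n)$ & $4^\dagger$ & (deterministic)\\
\cite{FS25} & $50$ & $\mathrm{poly}(n)$ & $2^\dagger$ & (deterministic)\\
\cite{BCGLP24} & $O(\log n\log k)$ & $\tilde O(k)$ & $\tilde O(1)$ & adaptive\\
\cite{BCFLP25} & $8$ & $\tilde O(n)$ & $O(1)$ & oblivious\\
\cite{BCFLP25} & $20$ & $\tilde O(k)$ & $O(1)$ & oblivious\\
\cite{GS26} & $O(1)$ & $\tilde O(k)^\dagger$ & $O(1)^\dagger$ & adaptive\\
\midrule
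Theorem~\ref{thm:upper} & $1+\sqrt5+\epsilon$ & $\tilde O(k)$ & $\tilde O(1)$
& oblivious\\
\bottomrule
\end{tabular}
\end{center}

\section{The Remaining Cases of Corollary~\ref{cor:main}}\label{app:slow}

The following local search uses the farthest-point certificate of \cite{Gon85}.
It shows that the time bound in Theorem~\ref{thm:lower} is tight up to
polylogarithmic factors when the recourse is polylogarithmic.

\begin{lemma}
For $\epsilon\in(0,1]$, a set $S\subseteq V$ of at most $k$ centers and cost at
most $2(1+\epsilon)\Opt^*_k(V)$ can be maintained deterministically with
amortized recourse $O(\epsilon^{-1}\log\Delta)$ and amortized update time
$\tilde O(n/\epsilon)$.
\end{lemma}
\begin{proof}
Let $\lambda_i=(1+\epsilon)^id_{\min}$. Keep $\min\{k,|V|\}$ centers with
integer labels $\ell(s)\ge0$, such that
$d(s,s')\ge\lambda_{\min\{\ell(s),\ell(s')\}}$ for distinct centers. If a center
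is missing after an update, add any point of $V\setminus S$ with label $0$. Then
repeat the following while possible. Let $i$ be the least label; if some
$x\in V$ has $d(x,S)\ge\lambda_{i+1}$, replace a center of label $i$ by $x$, with
label $i+1$. Both steps preserve the invariant.

Labels are $O(\epsilon^{-1}\log\Delta)$, and there are at most $T$ centers. A
replacement raises the sum of the labels by one, and only the deletion of a
center lowers it. So there are $O(T\epsilon^{-1}\log\Delta)$ replacements. Each
change takes $O(n\log n)$ time if every point keeps its distances to the centers
in a heap.

When the loop stops, the cost $c$ is less than $\lambda_{i+1}$. If $c>0$, then
the centers and a point farthest from them are $k+1$ points at pairwise distance
at least $\min\{\lambda_i,c\}\ge c/(1+\epsilon)$. Hence
$c\le2(1+\epsilon)\Opt^*_k(V)$.
\end{proof}

\begin{lemma}
Every ratio below $2$ requires amortized recourse $\Omega(k)$, for either
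benchmark.
\end{lemma}
\begin{proof}
Let $\mathcal X=\mathbb Z$ and $V=\{t+1,\dots,t+3k\}$. The set
$\{t+2,t+5,\dots,t+3k-1\}$ has cost $1$, and every other solution has cost at
least $2$. Two updates increase $t$ by one, and the two optimal solutions are
disjoint. An algorithm that is correct with probability $2/3$ at each time
outputs both of them with probability at least $1/3$.
\end{proof}

\end{document}
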